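# A critical wage for learning in reverse causal strategic environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In reverse causal strategic learning, agents answer a deployed policy by changing their labels. We study a learner who does not know what these changes cost. Labels are continuous, test scores come from an exponential family, and each agent has a strongly convex cost function drawn from an arbitrary distribution. We show that learnability is decided by an explicit critical wage $w_*$. Below $w_*$, one non-adaptive experiment with random hiring thresholds recovers the effects of all policies simultaneously at rate $n^{-1/2}$ up to logarithms, which is the rate for a single policy. At every wage above $w_*$, there are quadratic losses for which no learner finds an $\epsilon$-optimal policy from $\mathrm{poly}(1/\epsilon)$ samples, even if the distribution map has an arbitrarily small Lipschitz constant. For Gaussian tests and Lipschitz maps, the sample complexity for these losses is $\exp\Theta(\log^2(1/\epsilon)/\log\log(1/\epsilon))$. Without the Lipschitz condition it can be infinite, even for linear hiring utility.

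## 1 Introduction

A hiring rule changes the skills that workers choose to acquire, and so it changes the population to which it is applied. This is an instance of strategic classification (Hardt et al., 2016) and of performative prediction (Perdomo et al., 2020). Somerstep, Sun and Ritov (2024) model it as *reverse causal* strategic learning: agents choose their labels at a cost, and their features follow. They compare employers who anticipate this response with employers who do not, in the market of Coate and Loury (1993) and in a market with continuous skills.

Their anticipating employer knows how every worker responds, and they pose learning with an unknown response as an open problem. Continuous skills make the problem look hard. A policy is a function of the test score, a worker's type is a function of skill, and each worker reveals a single choice under a single policy.

In this paper we solve the problem for continuous skills and strongly convex costs, with no restriction on how costs vary across workers. The answer changes abruptly at a wage $w_*$ that depends only on the test, the policy class and the convexity of the costs.

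1. In low-wage markets ($w<w_*$), learning the whole distribution map costs only logarithmically more than learning one of its values. An exact identity expresses a worker's response to any policy as a signed average of her responses to thresholds (Theorem 3.1). It yields uniform estimates of skill, worker welfare and employer risk. It also yields an $\epsilon$-optimal policy from $O(\epsilon^{-2}\log^4(1/\epsilon))$ workers (Theorem 3.2 and Corollary 3.3).
2. In high-wage markets ($w>w_*$), no polynomial bound is possible. This holds for every test in our class, for adaptive learners, and under arbitrarily weak performative effects (Theorem 4.1). For Gaussian tests our lower bound is tight up to a constant in the exponent (Theorem 4.2). If the aggregate response may jump, learning can be impossible (Theorem 4.3).

For a Gaussian test with variance $\sigma^2$, monotone policies and $\kappa$-strongly convex costs, the critical wage is $w_*=\sqrt{2\pi e}\,\kappa\sigma^2$.

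**Related Work**

*Performative prediction:* The closest work is Bracale et al. (2025a), which learns reverse causal distribution maps by isotonic regression when there are finitely many actions. It leaves general action spaces open. The authors of Bracale et al. (2025b) allow continuous actions but give all agents one Bregman cost, and they prove rates when that cost is parametric. The work Jagadeesan et al. (2022) treats general Lipschitz maps, with rates that depend on a dimension of the policy class. The authors of Anagnostides et al. (2026) find a computational phase transition for stable points as sensitivity grows. Our transition is statistical, concerns optimal points, and occurs at every positive sensitivity.

*Learning contracts:* With hidden actions, the difficulty of learning a contract grows with the number of outcomes (Zhu et al., 2022; Ai et al., 2026). Our condition $w<w_*$ makes every agent's problem concave, as in the first-order approach of Rogerson (1985) and Jewitt (1988). For monotone policies it is the condition that Zuo (2024) uses to reduce heterogeneous agents to Lipschitz bandits, with a dimension-dependent exponent. These learners have less information than ours, who sees labels and knows the test. In our setting the condition gives the parametric rate, and it marks the exact boundary of polynomial learnability.

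*Nonlinear budget sets:* Blomquist and Newey (2002) and Blomquist et al. (2023) show that, for convex budget sets and general heterogeneity, utility maximization reduces the regression of choice on the budget set to a low-dimensional one. We use the same principle, that the slope of the incentive at $y$ determines whether the choice exceeds $y$. Our identity removes the remaining nonparametric regression.

*Techniques:* The identity is a change of variables in the spirit of Crofton's formula. The lower bound borrows the neighborliness of the moment curve (Gale, 1963) and the small Fourier $\ell_1$ norm of decision lists (see O'Donnell, 2014). The covering estimate for analytic functions is classical (Kolmogorov and Tikhomirov, 1959).

**Preliminaries**

A policy $f$ induces a distribution $\mathcal D(f)$ of pairs $(X,Y)$. Its performative risk is
$$\mathrm{PR}(f)=\mathbb E_{(X,Y)\sim\mathcal D(f)}\,\ell(f(X),Y).$$
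A policy in a class $\mathcal F$ is *$\epsilon$-optimal* if $\mathrm{PR}(f)\le\inf_{\mathcal F}\mathrm{PR}+\epsilon$. We take $\ell(p,y)$ to be a polynomial. This covers the hiring loss $-u(y)p$, where $u$ is the profit from a hire, as well as squared loss. Unsubscripted norms are supremum norms. The letter $C$ denotes constants that may change from line to line and never depend on the sample size or the accuracy.

## 2 Reverse causal strategic learning with unknown costs

A worker has skill $y\in[0,1]$ and receives a score $X$ in an open interval $\mathcal X$. We make two assumptions.

1. The score has density $\phi(x\mid y)=\mu(x)e^{xy-A(y)}$. Here $\mu$ is positive and $C^1$ on $\mathcal X$, and $A$ is finite on a neighborhood of $[0,1]$. We write $m=A'$ and $V=A''$ for the mean and variance of the score.
2. Each worker has a continuous cost $c:[0,1]\to\mathbb R$ with minimum $0$ such that $c(y)-\kappa y^2/2$ is convex, for a fixed $\kappa>0$. A *population* is any distribution over such costs.

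The quadratic cost $\frac\kappa2(y-y_0)^2$ with a random base skill $y_0$ is a special case.

A policy is a measurable map $f:\mathcal X\to[0,1]$. The class $\mathcal F$ is either $\mathcal F_\uparrow$, the nondecreasing policies, or $\mathcal F_{\rm all}$, all policies. Let
$$H_f(y)=\int f(x)\phi(x\mid y)\,dx,\qquad g_f(y)=\int\ell(f(x),y)\phi(x\mid y)\,dx .$$
At wage $w>0$ a worker chooses
$$Y_f\in\arg\max_{y\in[0,1]}\ wH_f(y)-c(y),$$
and her score is then drawn from $\phi(\cdot\mid Y_f)$. Thus $\mathrm{PR}(f)=\mathbb E\,g_f(Y_f)$, and aggregate worker welfare is $W(f)=\mathbb E[wH_f(Y_f)-c(Y_f)]$. Ties are broken in the employer's favor; only Theorem 4.3 depends on this convention.

The **critical wage** is
$$w_*=\kappa/M\in(0,\infty],\qquad M=\sup_{f\in\mathcal F}\ \max_{y\in[0,1]}H_f''(y).$$
It is easy to compute, since $H_f''=\int f\,((x-m)^2-V)\,\phi\,dx$ and every monotone policy is a mixture of thresholds and constants. The two main tests in the experiments of Somerstep et al. (2024) give the following values.

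**Example 2.1.** Let $X\sim\mathcal N(y,\sigma^2)$, which satisfies assumption 1 after rescaling the score. Then $w_*=\sqrt{2\pi e}\,\kappa\sigma^2$ for $\mathcal F_\uparrow$, and half of this for $\mathcal F_{\rm all}$.

**Example 2.2.** Let $X$ have density $(y+1)x^y$ on $(0,1)$, and use $\log X$ as the score. Then $w_*=e^2\kappa/4$ for $\mathcal F_{\rm all}$. For $\mathcal F_\uparrow$ we have $w_*=\infty$, because $1-\theta^{y+1}$ is concave in $y$.

### 2.1 The learning problem

The learner knows $\phi,w,\kappa$ and $\ell$, but not the population. In each round it deploys a policy in $\mathcal F$, chosen adaptively and possibly at random, and sees $(X,Y)$ for a fresh worker. Let $N(\epsilon)$ be the least number of rounds after which some learner outputs an $\epsilon$-optimal policy with probability at least $2/3$, for every population.

In analogy with Perdomo et al. (2020), we call a population *$L$-sensitive* if
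$$\mathcal W_1(\mathrm{law}\,Y_f,\ \mathrm{law}\,Y_{\tilde f})\le L\|H_f'-H_{\tilde f}'\|\qquad\text{for all }f,\tilde f\in\mathcal F,$$
where $\mathcal W_1$ is the Wasserstein distance. Let $N_L(\epsilon)\le N(\epsilon)$ be the sample complexity over $L$-sensitive populations.

## 3 Learning in low-wage markets

Throughout this section $w<w_*$, so that $\gamma=1-wM/\kappa>0$.

### 3.1 Responses to thresholds determine responses to all policies

Fix a worker and define her *supply curve* $\eta(s)=\arg\max_y\{sy-c(y)\}$. It is nondecreasing and $1/\kappa$-Lipschitz. Her base skill $Y_0=\eta(0)$ is her response to $f\equiv0$.

By the first-order condition, $Y_f=\eta(S_f)$, where $S_f$ is a root of
$$s\mapsto s-wH_f'(\eta(s)). \tag{1}$$
For $f\in\mathcal F$ this map has slope at least $\gamma$. Hence the root is unique, and
$$|Y_f-Y_{\tilde f}|\le \frac{w}{\kappa\gamma}\,\|H_f'-H_{\tilde f}'\|. \tag{2}$$
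The quantities of interest are integrals along the supply curve. Since $\frac{d}{ds}c(\eta(s))=s\eta'(s)$ almost everywhere,
$$(Y_f-z)_+=(Y_0-z)_++\int_0^{S_f}\mathbf 1\{\eta(s)>z\}\,\eta'(s)\,ds, \tag{3}$$
$$wH_f(Y_f)-c(Y_f)=wH_f(Y_0)+\int_0^{S_f}\big(wH_f'(\eta(s))-s\big)\,\eta'(s)\,ds. \tag{4}$$

We will recover such integrals from thresholds. Put $f^{+}_\theta=\mathbf 1\{x>\theta\}$ and $f^{-}_\theta=1-f^+_\theta$. Let $\mathcal I=\{+1\}$ for $\mathcal F_\uparrow$ and $\mathcal I=\{+1,-1\}$ for $\mathcal F_{\rm all}$. For $\iota\in\mathcal I$, the hiring probability under $f^\iota_\theta$ has derivative $\iota k(\theta,y)$, where
$$k(\theta,y)=\int_{x>\theta}(x-m(y))\phi(x\mid y)\,dx,\qquad k_\theta(\theta,y)=(m(y)-\theta)\phi(\theta\mid y).$$
Subscripts on $k$ denote partial derivatives.

As $\theta$ crosses $\mathcal X$, the function $k$ rises from $0$ to $\bar k(y)=k(m(y),y)$ and falls back to $0$. Every policy satisfies $|H_f'|\le\bar k$. Each level $v\in(0,\bar k(y))$ is reached at exactly two thresholds $\theta_-(y,v)<m(y)<\theta_+(y,v)$. Define
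$$D(y,v)=k_y(\theta_+,y)-k_y(\theta_-,y),\qquad \omega(\theta,y)=\frac{k_\theta(\theta,y)}{D(y,k(\theta,y))},$$
with $\omega(m(y),y)=0$. Lemma A.2 shows that $D>0$. The weight $\omega$ depends only on the test.

**Theorem 3.1.** *Let $w<w_*$. Fix a worker and let $Y^\iota_\theta$ be her response to $f^\iota_\theta$. For $f\in\mathcal F$, $\delta\in(0,\frac12]$ and a bounded Borel function $a(y,s)$, put*
$$Z^\iota(\theta,y)=a\big(y,\iota wk(\theta,y)\big)\ \mathbf 1\{\delta<k(\theta,y)<\iota H_f'(y)\}\ \omega(\theta,y).$$
*Then*
$$\sum_{\iota\in\mathcal I}\int_{\mathcal X}Z^\iota(\theta,Y_\theta^\iota)\,d\theta=\int_0^{S_f}a(\eta(s),s)\,\mathbf 1\{|s|>w\delta\}\,\eta'(s)\,ds .$$
*Removing the indicator on the right changes the value by at most $\|a\|w\delta/\kappa$.*

The Gaussian test shows the intuition. In the original score units the weight is simply $\omega=\frac12\,\mathrm{sign}(y-\theta)$. The thresholds $\theta_\pm=y\pm r$ give the same marginal return at $y$, so a worker who answers one of them with $y$ also answers the other with $y$. As we move along her supply curve, $r$ changes in an unknown way. But $d\theta_++d\theta_-=2\,dy$, so the unknown part cancels.

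The right side of the identity involves $\eta'$, which one observation of a worker cannot reveal. The left side is an average over thresholds, so one observation gives an unbiased estimate of it.

### 3.2 Learning the distribution map at the parametric rate

Let
$$\bar\omega(\theta)=\frac{\phi(\theta\mid0)}{\mathbb P(X>\theta\mid 0)}+\frac{\phi(\theta\mid1)}{\mathbb P(X\le\theta\mid 1)},\qquad \Theta_\delta=\{\theta:\max_yk(\theta,y)>\delta\}.$$
Let $\rho$ be the probability density proportional to $\bar\omega$ on $\Theta_{1/n}$. Our experiment uses at most $3n$ workers:

1. Show $n$ workers the policy $f\equiv0$.
2. For each $\iota\in\mathcal I$, show $n$ workers policies $f^\iota_\theta$, with an independent $\theta\sim\rho$ for each worker.

We describe $\mathcal D(f)$ by the function $T_f(z)=\mathbb E(Y_f-z)_+$ on $[0,1]$. This function determines the law of $Y_f$, and hence $\mathcal D(f)$.

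**Theorem 3.2.** *Let $w<w_*$. For all large $n$, this experiment yields estimates $\hat T$ and $\hat W$ such that, for every population, with probability at least $1-1/n$,*
$$\sup_{f\in\mathcal F}\Big(\|\hat T_f-T_f\|+|\hat W(f)-W(f)|\Big)\le C\,\frac{\log^2n}{\sqrt n}.$$
*The constant depends only on $\phi,w,\kappa$ and $\mathcal F$.*

**Corollary 3.3.** *On the same event, for every polynomial loss, the data give estimates of $\mathrm{PR}(f)$ with error at most $C_\ell\log^2n/\sqrt n$ uniformly over $\mathcal F$. In particular, $N(\epsilon)=O(\epsilon^{-2}\log^4(1/\epsilon))$.*

The rate in Theorem 3.2 is optimal up to logarithms. If steep costs hold every worker at $0$ or $1$, estimating the single number $T_f(0)$ is estimating a Bernoulli mean.

The comparisons studied by Somerstep et al. (2024) can therefore be made without a model of costs. One experiment in each group estimates mean skill and worker welfare under every policy, including the stable and the optimal ones.

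## 4 Learning in high-wage markets

### 4.1 Markets with a continuous aggregate response

We consider hiring with slightly diminishing returns:
$$\ell(p,y)=\lambda p^2-u(y)p. \tag{5}$$
For $\mathcal F_\uparrow$ we take $u(y)=y-y_*$, with any $y_*\in(0,1)$. For $\mathcal F_{\rm all}$ we take $u(y)=(y-\frac12)^2-\frac18$.

**Theorem 4.1.** *Let $w>w_*$. There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$ and every $L>0$, the loss (5) satisfies*
$$\log N_L(\epsilon)=\Omega\Big(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\qquad\text{as }\epsilon\to0 .$$
*The same holds for the squared loss $\lambda\big(p-u(y)/(2\lambda)\big)^2$.*

**Theorem 4.2.** *For every wage, every $L$ and every polynomial loss, $\log N_L(\epsilon)=O(\log^2(1/\epsilon))$. For the Gaussian test, $\log N_L(\epsilon)=O(\log^2(1/\epsilon)/\log\log(1/\epsilon))$.*

By (2), every low-wage population is $L$-sensitive for a fixed $L$. The jump from $\tilde O(\epsilon^{-2})$ to superpolynomial complexity thus occurs within the class of Lipschitz distribution maps.

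The intuition for Theorem 4.1 is as follows. Above $w_*$, a convex reward can cancel a convex cost and leave some workers nearly indifferent over an interval of skills. A small change of policy can then make any $d$ well-separated skills compete. The outcome of this competition depends on the joint law of the costs at those skills. We hide a parity among the costs at one $d$-tuple. It benefits a policy that makes exactly this tuple compete, but any single policy carries almost no information about almost all tuples.

### 4.2 Markets with linear utility and a discontinuous response

Let $\varrho=\sqrt{2\pi e}\;\mathbb P(\mathcal N(0,1)>1)\approx0.656$.

**Theorem 4.3.** *Take the Gaussian test, the class $\mathcal F_\uparrow$, and the hiring loss $-(y-y_*)p$ with $\varrho\sigma<y_*<1$. For every $w>w_*$ there is $\epsilon_0>0$ with $N(\epsilon_0)=\infty$.*

For this employer the sample complexity is $\tilde O(\epsilon^{-2})$ when $w<\sqrt{2\pi e}\,\kappa\sigma^2$, and is infinite for small $\epsilon$ when $w>\sqrt{2\pi e}\,\kappa\sigma^2$. The construction uses a positive mass of exactly indifferent workers. In the construction for Theorem 4.1, ties have probability zero under every policy.

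## 5 Conclusion

Below the critical wage, an employer needs no model of worker costs in order to act performatively. Random thresholds reveal the effects of all policies at nearly the price of evaluating one. Above it, no experimental design has a polynomial guarantee for all populations and quadratic losses.

Our bounds concern samples rather than computation, and the lower bounds are worst-case and asymptotic. We do not treat the boundary value $w=w_*$, multidimensional skills, or labels that are observed only for hired workers.

## A Section 3 Proofs

### A.1 Two lemmas

**Lemma A.1.** *Equip $\mathcal F$ with the pseudometric $\|H_f-H_{\tilde f}\|_{C^1}+\|g_f-g_{\tilde f}\|$. It has an $\epsilon$-net of log-size $O(\log^2(1/\epsilon))$. For the Gaussian test, the log-size is $O(\log^2(1/\epsilon)/\log\log(1/\epsilon))$.*

*Proof.* For $|F|\le1$ let $\mathcal L_F(y)=\int F(x)\mu(x)e^{xy}dx$. Each of $H_f$, $H_f'$ and $g_f$ is a combination, with fixed smooth coefficients, of boundedly many functions $\mathcal L_F$ and $\mathcal L_F'$. So it suffices to cover these.

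We have $|\mathcal L_F(y)|\le e^{A(\mathrm{Re}\,y)}$. Thus $\mathcal L_F$ and $\mathcal L_F'$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. By Bernstein's theorem, such functions lie within $Ce^{-d/C}$ of polynomials of degree $d$ on $[0,1]$. Degree $d=O(\log(1/\epsilon))$ therefore suffices.

For the Gaussian test the functions are entire and bounded by $Ce^{C|y|^2}$. Cauchy's estimates on the circle of radius $\sqrt d$ bound the Taylor remainder by $C^dd^{-d/2}$. Then $d=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ suffices.

Finally, a ball of radius $C$ in a normed space of dimension $d+1$ has an $\epsilon$-net of size $(3C/\epsilon)^{d+1}$. ∎

**Lemma A.2.** *We have $D>0$ and $|\omega(\theta,y)|\le C\bar\omega(\theta)$. Moreover, $\int_{\Theta_\delta}\bar\omega\le C\log(1/\delta)$ for $\delta\le\frac12$.*

*Proof.* Differentiating $k$ in $y$ gives
$$D(y,v)=\int_{\theta_-}^{\theta_+}\big(V-(x-m)^2\big)\phi(x\mid y)\,dx .$$
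In particular $D(y,0+)=0$. Let $r_\pm=|\theta_\pm-m|$. From $\partial_v\theta_\pm=1/k_\theta(\theta_\pm,y)$ we get
$$\partial_vD=(r_+-V/r_+)+(r_--V/r_-).$$
Both $r_\pm$ decrease in $v$. So $D$ is concave in $v$, and $D/v$ is nonincreasing.

Choose $r_0>0$ with $r_0^2\le\frac12\min V$ and $[m(0)-r_0,m(1)+r_0]\subset\mathcal X$. If $\theta_+-\theta_-\le r_0$, the integrand above is at least a positive constant, so $D\ge(\theta_+-\theta_-)/C$. Otherwise, comparing $D/v$ with its value at the level where $\theta_+-\theta_-=r_0$ gives $D\ge v/C$. In both cases $D>0$.

Let $P$ denote $\mathbb P(X>\theta\mid y)$ if $\theta>m$, and $\mathbb P(X\le\theta\mid y)$ if $\theta<m$. Then $k(\theta,y)\ge|\theta-m|P$. In both cases above, $D(y,k(\theta,y))\ge|\theta-m|P/C$, and so $|\omega|\le C\phi(\theta\mid y)/P$.

The ratio
$$\frac{\phi(\theta\mid y)}{\mathbb P(X>\theta\mid y)}=\frac{\mu(\theta)}{\int_{x>\theta}\mu(x)e^{(x-\theta)y}dx}$$
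decreases in $y$. Likewise $\phi(\theta\mid y)/\mathbb P(X\le\theta\mid y)$ increases in $y$. This proves $|\omega|\le C\bar\omega$.

Choose $q>1$ such that $A$ is finite near $[1-q,q]$. Apply Hölder's inequality under $\phi(\cdot\mid0)$ to the definition of $k$, and under $\phi(\cdot\mid1)$ to $k=\int_{x\le\theta}(m-x)\phi$. This gives
$$k(\theta,y)\le C\min\{\mathbb P(X>\theta\mid0),\ \mathbb P(X\le\theta\mid1)\}^{1-1/q}.$$
On $\Theta_\delta$ both probabilities are therefore at least $(\delta/C)^{q/(q-1)}$. The two terms of $\bar\omega$ are the absolute logarithmic derivatives of these monotone probabilities. Each thus integrates to $O(\log(1/\delta))$ over $\Theta_\delta$. ∎

### A.2 Proof of Theorem 3.1

Fix $\iota\in\mathcal I$. On the open set $\Sigma=\{s:0<\iota s<w\bar k(\eta(s))\}$ define
$$\vartheta_\pm(s)=\theta_\pm(\eta(s),\iota s/w).$$
These maps are locally Lipschitz by the implicit function theorem.

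By construction, $s$ is the root of (1) for the policy $f^\iota_{\vartheta_\pm(s)}$. The worker therefore answers this policy with $\eta(s)$. Since the root is unique, each $\vartheta_\pm$ is injective.

Conversely, suppose $\theta\ne m(Y^\iota_\theta)$. Then the root $s=\iota wk(\theta,Y^\iota_\theta)$ lies in $\Sigma$, and $\theta$ is one of $\vartheta_\pm(s)$. So $\vartheta_+$ and $\vartheta_-$ map $\Sigma$ bijectively onto $\{\theta>m(Y_\theta^\iota)\}$ and $\{\theta<m(Y_\theta^\iota)\}$ respectively. The weight vanishes at all other $\theta$.

Differentiate $k(\vartheta_\pm(s),\eta(s))=\iota s/w$. For almost every $s\in\Sigma$,
$$k_\theta(\vartheta_\pm,\eta)\,\vartheta_\pm'=\iota\big(1/w-\iota k_y(\vartheta_\pm,\eta)\,\eta'\big).$$
The bracket is at least $\gamma/w>0$, because $\iota k_y\le M$ and $0\le\eta'\le1/\kappa$. Also $k_\theta$ is positive at $\vartheta_-$ and negative at $\vartheta_+$. Hence
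$$k_\theta(\vartheta_-,\eta)|\vartheta_-'|+k_\theta(\vartheta_+,\eta)|\vartheta_+'|=\iota\,D(\eta,\iota s/w)\,\eta' .$$
Dividing by $D$ gives
$$\omega(\vartheta_-,\eta)|\vartheta_-'|+\omega(\vartheta_+,\eta)|\vartheta_+'|=\iota\eta'.$$

By Lemma A.2, $Z^\iota(\theta,Y_\theta^\iota)$ is integrable in $\theta$. Changing variables on each of the two branches gives
$$\int Z^\iota(\theta,Y^\iota_\theta)\,d\theta=\iota\int a(\eta(s),s)\,\mathbf 1\{w\delta<\iota s<\iota wH_f'(\eta(s))\}\,\eta'(s)\,ds .$$
The indicator forces $s\in\Sigma$, since $|H_f'|\le\bar k$.

The map (1) is strictly increasing, so $\iota s<\iota wH_f'(\eta(s))$ holds exactly when $\iota s<\iota S_f$. Summing over $\iota$ gives the stated oriented integral. For $\mathcal F_\uparrow$ one sign suffices, because $H_f'\ge0$ and so $S_f\ge0$. The last claim follows from $\eta'\le1/\kappa$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

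By (3) and (4), each of $T_f(z)$ and $W(f)$ has the form
$$\mathbb E\Big[a_0(Y_0)+\int_0^{S_f}a(\eta(s),s)\eta'(s)\,ds\Big].$$
The known functions $a_0$ and $a$ are bounded by a constant on the relevant range $|s|\le w\|\bar k\|$.

Take $\delta=1/n$. Write $Y_i^0$ and $(\theta_i^\iota,Y_i^\iota)$ for the data from the two steps of the experiment. Our estimate is
$$\frac1n\sum_{i=1}^na_0(Y_i^0)+\sum_{\iota\in\mathcal I}\frac1n\sum_{i=1}^n\frac{Z^\iota(\theta_i^\iota,Y_i^\iota)}{\rho(\theta_i^\iota)} .$$
Thresholds are independent of costs, and $Z^\iota$ vanishes outside $\Theta_\delta$. By Theorem 3.1 and Fubini's theorem, the bias is $O(1/n)$. By Lemma A.2, every summand is $O(\log n)$.

Compute these estimates for $f$ in a $1/n$-net for $\|H_f-H_{\tilde f}\|_{C^1}$ and for $z\in\{0,1/n,\dots,1\}$. By Lemma A.1 there are $e^{O(\log^2n)}$ of them. Hoeffding's inequality and a union bound show that all errors are $O(\log^2n/\sqrt n)$ with probability at least $1-1/n$.

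For other $(f,z)$, use the nearest net point. This adds an error of $O(1/n)$, by (2) and the bound $|W(f)-W(\tilde f)|\le w\|H_f-H_{\tilde f}\|$. Theorem 3.2 follows.

For the corollary, Taylor's formula gives
$$\mathrm{PR}(f)=g_f(0)+g_f'(0)T_f(0)+\int_0^1g_f''(z)T_f(z)\,dz ,$$
and $\sup_f\|g_f\|_{C^2}<\infty$. Substitute $\hat T_f$ for $T_f$ and minimize the result to within $1/n$. ∎

## B Section 4 Proofs

We will often *confine* a worker to a closed interval $I$. Given a $C^2$ cost on $I$ with $c''\ge\kappa$, extend it by
$$c(y)=c(y')+\Lambda|y-y'|+\tfrac\kappa2(y-y')^2,$$
where $y'$ is the point of $I$ nearest to $y$, and subtract its minimum. For large $\Lambda>w\|\bar k\|$, this cost satisfies assumption 2, and no policy draws the worker out of $I$. When $I$ is a point we call the worker *immobile*.

### B.1 Proof of Theorem 4.1

**Step 1: an immobile population whose best policy is too convex.** We first find a finitely supported label distribution $\pi$, charging both $0$ and $1$, with the following property. Let $R_0(x)=\mathbb E_\pi[u(Y)\mid X=x]$ and $f^*=\mathbf 1\{R_0>0\}$. Then $wH_{f^*}''(y_0)>\kappa$ for some $y_0$, and $R_0$ has a simple zero in $\mathcal X$.

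- For $\mathcal F_\uparrow$, since $w>w_*$, some threshold $f^+_{\theta_0}$ satisfies the inequality. Take $\pi$ on $\{0,1\}$ with weights such that $R_0(\theta_0)=0$. This is possible because $u(0)<0<u(1)$.
- For $\mathcal F_{\rm all}$, the inequality holds for some $y_0$ and the policy $\mathbf 1\{x\notin[x_1,x_2]\}$, where $x_{1,2}=m(y_0)\mp\sqrt{V(y_0)}$. The signs of $u$ at $0,\frac12,1$ are $+,-,+$. We can therefore weight these three points so that $R_0$ is a positive smooth function times $(e^{x/2}-e^{x_1/2})(e^{x/2}-e^{x_2/2})$. Some $x_i$ lies in $\mathcal X$, since the policy is not constant.

Let $\nu_0$ be the density of $X$ under $\pi$. From $e^{xy}\le1+e^x$ we get
$$\phi(x\mid y)\le C\nu_0(x)\qquad\text{for all }x\in\mathcal X,\ y\in[0,1]. \tag{6}$$

The best policy for this population is $f_0=\mathrm{clip}(R_0/(2\lambda))$, where clip is projection onto $[0,1]$. As $\lambda\to0$, we have $f_0\to f^*$ almost everywhere. For all small $\lambda$, therefore, $wH_{f_0}''(y_0)>\kappa$ and $2\lambda<u(1)$.

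For small $\lambda$ the analytic function $g_{f_0}$ is also nonconstant. For the loss (5) it converges to $-uH_{f^*}$, which takes both signs. For the squared loss it is $u^2/(4\lambda)$ plus a bounded function. Nothing else in the proof distinguishes the two losses.

Fix such a $\lambda$. We can choose a compact interval $I\subset(0,1)$ of positive length and constants $t_0,c_0>0$ such that
$$|g_{f_0}'|>c_0,\qquad wH_{f_0}''-t_0|g_{f_0}''|>\kappa+c_0\qquad\text{on }I. \tag{7}$$
Name the endpoints $y^+,y^-$ of $I$ so that $g_{f_0}(y^+)>g_{f_0}(y^-)$. Near the simple zero of $R_0$, fix a compact interval $J\subset\mathcal X$ of positive length on which $0<R_0<2\lambda$.

**Step 2: a reference policy.** A fraction $\alpha<\frac12$ of the workers will be mobile. To anticipate their first-order effect, define
$$Q(f)=(1-\alpha)\int g_f\,d\pi+\frac\alpha2\big(g_f(y^+)+g_f(y^-)\big)+\frac{\alpha w}{2t_0}\big(H_f(y^+)-H_f(y^-)\big).$$
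Collecting terms gives
$$Q(f)=\text{const}+\int(\lambda f^2-R_\alpha f)\,\nu_\alpha\,dx,\qquad \nu_\alpha=(1-\alpha)\nu_0+\tfrac\alpha2\big(\phi(\cdot\mid y^+)+\phi(\cdot\mid y^-)\big).$$
Here $R_\alpha$ is a ratio of finite sums of exponentials $e^{xy}$ with $y\in[0,1]$, so it extends to $\mathbb R$. As $\alpha\to0$ it converges to $R_0$ in $C^1$ on compact sets. It also converges uniformly on $\mathbb R$, again because $e^{xy}\le 1+e^x$.

Let $\bar f=\mathrm{clip}(R_\alpha/(2\lambda))$, $\bar H=H_{\bar f}$ and $\bar g=g_{\bar f}$. For small $\alpha$, (7) holds for $\bar H$ and $\bar g$, the endpoints of $I$ keep their order, and $0<\bar f<1$ on $J$.

In the case of $\mathcal F_\uparrow$, the function $R_0$ has positive derivative on $\mathbb R$ and limits $u(0)<0$ and $u(1)>2\lambda$. For small $\alpha$, it follows that $R_\alpha'>0$ on a fixed compact interval, with $R_\alpha<0$ to its left and $R_\alpha>2\lambda$ to its right. Hence $\bar f\in\mathcal F_\uparrow$, and $\bar f'>0$ on $J$.

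For any policy $f$ write
$$e=\|f-\bar f\|_{L^2(\nu_0)},\qquad h=H_f-\bar H,\qquad \Delta=g_f-\bar g .$$
By (6) and the Cauchy–Schwarz inequality, $\|h\|_{C^1}+\|\Delta\|\le Ce$. Pointwise minimization of the quadratic gives
$$Q(f)-Q(\bar f)\ \ge\ \lambda\int(f-\bar f)^2\nu_\alpha\ \ge\ \lambda e^2/2. \tag{8}$$
The first inequality is an equality when $f-\bar f$ is supported in $J$.

**Step 3: the populations.** Let $d$ be a large integer, and set $K=d^d$ and $\beta=K^{-20}$. Cut $I$ into $2d+1$ equal pieces, and call the $d$ even-numbered pieces *blocks*. Cut each block into $K$ equal *cells*, of length $r=|I|/((2d+1)K)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. For a cell $i$ with center $y_i$, let $\chi_i(y)=\chi((y-y_i)/r)$. For $\xi\in\{0,1\}^{dK}$, let $B_\xi=\beta\sum_i\xi_i\chi_i$. For large $d$,
$$\|B_\xi'\|\le b:=K^{-18}\le c_0t_0/2,\qquad \|B_\xi''\|\le c_0 .$$

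A mobile worker has a type $(t,\xi)$ with $|t|\le t_0$. She is confined to $I$, where her cost is
$$c=w\bar H+t\bar g-B_\xi .$$
By (7), $c''\ge\kappa$. Under a policy $f$, her choice $Y$ attains
$$G(t,\xi)=\max_I\,(wh+B_\xi-t\bar g).$$
This function is convex in $t$, and $-\bar g(Y)$ is a subgradient. Since $\bar g$ is injective on $I$, for almost every $t$ the maximizer is unique and
$$\partial_tG=-\bar g(Y). \tag{9}$$

Each of our populations has mass $1-\alpha$ of immobile workers distributed as $\pi$, and mass $\alpha$ of mobile workers.

- In $P_0$, the type $(t,\xi)$ is uniform.
- A *selection* $U$ consists of one cell from each block, so there are $K^d$ selections. In $P_U$, the type has density $1+\mathrm{sign}(t)\,\varepsilon_U(\xi)$ with respect to the uniform law, where $\varepsilon_U(\xi)=(-1)^{\sum_{i\in U}\xi_i}$.

Write $\mathrm{PR}_0$ and $\mathrm{PR}_U$ for the corresponding risks. Expectations below are under the uniform law.

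We check sensitivity. Suppose $\bar g$ increases on $I$; the other case is symmetric. Fix $\xi$, and for each real $t$ let $Y_f(t)$ be a maximizer in the definition of $G$. Adding a strictly increasing function to an objective cannot lower its maximizers. So $Y_f(t)$ is nonincreasing in $t$. For the same reason, if $\delta>w\|H_f'-H_{\tilde f}'\|/c_0$, then both $Y_f(t)$ and $Y_{\tilde f}(t)$ lie in $[Y_f(t+\delta),Y_f(t-\delta)]$.

The length of this interval integrates over $t$ to at most $2\delta$. The density of $t$ given $\xi$ is at most $1/t_0$. All our populations are thus $2\alpha w/(c_0t_0)$-sensitive, and hence $L$-sensitive for small $\alpha$.

**Step 4: the risk under $P_0$.** Let
$$\mathrm{PR}_*=Q(\bar f)-\frac{\alpha w}{2t_0}\big(\bar H(y^+)-\bar H(y^-)\big).$$
We claim that, for every $f$,
$$\big|\mathrm{PR}_0(f)-\mathrm{PR}_*-(Q(f)-Q(\bar f))\big|\le C\alpha\,e(e+b), \tag{10}$$
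with $C$ independent of $\alpha$ and $d$. Equivalently, the mobile workers satisfy
$$\mathbb E\,g_f(Y)=\tfrac12\big(g_f(y^+)+g_f(y^-)\big)+\frac{w}{2t_0}\big(h(y^+)-h(y^-)\big)+O(e(e+b)).$$

Put $t_1=(w\|h'\|+b)/c_0$. If $t_1\ge t_0$, then $e\ge1/C$, and the claim holds because all terms are bounded.

Suppose $t_1<t_0$. For $|t|>t_1$ the worker's objective is strictly monotone on $I$. She chooses $y^-$ if $t>t_1$ and $y^+$ if $t<-t_1$, whatever $\xi$ is. The bumps vanish at $y^\pm$, so (9) gives
$$\frac1{2t_0}\int_{-t_0}^{t_0}\bar g(Y)\,dt=\frac{G(-t_0,\xi)-G(t_0,\xi)}{2t_0}=\tfrac12\big(\bar g(y^+)+\bar g(y^-)\big)+\frac{w}{2t_0}\big(h(y^+)-h(y^-)\big).$$
Also $\mathbb E\,\Delta(Y)=\frac12(\Delta(y^+)+\Delta(y^-))+O(\|\Delta\|t_1)$. Adding these two formulas proves (10).

Now fix $\alpha$, independently of $d$, small enough for Steps 2 and 3 and such that $C\alpha\le\lambda/4$ in (10). By (8) and (10),
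$$\mathrm{PR}_0(f)\ \ge\ \mathrm{PR}_*+\lambda e^2/4-Ceb\ \ge\ \mathrm{PR}_*-Cb^2\qquad\text{for all }f. \tag{11}$$

**Step 5: a policy that exploits $U$.** For large $d$, we construct a $C^1$ function $\psi_U$ supported in $J$, with $\|\psi_U\|_{C^1}\le K^9$, such that:

- $H_{\psi_U}\le0$ on $I$, with equality at the centers of the cells of $U$;
- $wH_{\psi_U}\le-1$ on $I$ outside the cells of $U$.

Fix a nonzero smooth $\zeta\ge0$ and $\tau_0>0$ with $\mathrm{supp}\,\zeta+[0,\tau_0]\subset J$. Put $\tau=\tau_0/(2d)$ and
$$q(z)=\prod_{i\in U}(z-e^{\tau y_i})^2=\sum_{j=0}^{2d}q_jz^j,\qquad \psi_U(x)=-\frac{K^8}{\mu(x)}\sum_{j=0}^{2d}q_j\,\zeta(x-j\tau).$$
The norm bound holds because $\sum_j|q_j|\le C^d$. Direct integration gives
$$H_{\psi_U}(y)=-K^8\,q(e^{\tau y})\,e^{-A(y)}\int\zeta(x)e^{xy}dx ,$$
which proves the first property.

For the second, let $y\in I$ lie outside the cells of $U$. Every center in $U$ is at distance at least $r/2$ from $y$, and all but at most one are at distance at least $|I|/(4d+2)$. Since $|e^{\tau y}-e^{\tau y_i}|\ge\tau|y-y_i|$,
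$$q(e^{\tau y})\ge K^{-2}\Big(\frac{\tau|I|}{4d+2}\Big)^{2d}\ge K^{-7}$$
for large $d$. The second property follows.

Let $f_U=\bar f+\beta\psi_U$. It belongs to $\mathcal F$ for large $d$, because $0<\bar f<1$ on $J$ and, in the monotone case, $\bar f'>0$ on $J$. This policy has $e\le K^{-11}$ and $t_1<t_0$. By (10) and the equality case of (8),
$$\mathrm{PR}_0(f_U)\le\mathrm{PR}_*+CK^{-22}.$$
The two properties of $\psi_U$ give
$$G(0,\xi)=\beta\,\mathbf 1\{\xi_i=1\text{ for some }i\in U\}.$$
The values $G(\pm t_0,\xi)$ do not depend on $\xi$, and $\mathbb E\,\varepsilon_U=0$. Integrating (9) separately over $t>0$ and $t<0$, we get
$$\mathbb E\big[\mathrm{sign}(t)\,\varepsilon_U(\xi)\,\bar g(Y)\big]=\frac1{t_0}\mathbb E\big[\varepsilon_U(\xi)\,G(0,\xi)\big]=-\frac{\beta2^{-d}}{t_0}.$$
The same expectation with $\Delta$ in place of $\bar g$ is $O(\|\Delta\|t_1)=O(K^{-22})$, because $Y$ does not depend on $\xi$ when $|t|>t_1$.

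Set $\epsilon_d=\alpha\beta2^{-d}/(4t_0)$, which is at least $K^{-21}$ for large $d$. We have shown that $\mathrm{PR}_U(f_U)=\mathrm{PR}_0(f_U)-4\epsilon_d+O(K^{-22})$. Together with (11), this gives, for large $d$,
$$\mathrm{PR}_U(f_U)\le\mathrm{PR}_*-3\epsilon_d,\qquad \inf_f\mathrm{PR}_0(f)\ge\mathrm{PR}_*-\epsilon_d. \tag{12}$$

**Step 6: each policy sees few selections.** Let $\mathrm{TV}_U(f)$ be the total variation distance between the laws of $(X,Y)$ that $f$ induces under $P_U$ and under $P_0$. We claim that, for every policy $f$,
$$\sum_U\mathrm{TV}_U(f)\le1. \tag{13}$$

The score carries no information about the type beyond $Y$, and $t$ has the same law in all populations. So it suffices to compare the laws of $Y$ for a mobile worker with $t$ fixed. We may assume that her maximizer is unique for every $\xi$.

Let $\Psi=wh-t\bar g$. List the cells in decreasing order of $\max_I(\Psi+\beta\chi_i)$. The bumps are nonnegative with disjoint supports, so for $\xi\ne0$,
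$$\Psi+B_\xi=\max_{i:\,\xi_i=1}(\Psi+\beta\chi_i)\qquad\text{pointwise}.$$
Read the bits of $\xi$ in the listed order, stopping at the first $1$ or at the end of the list. By the last display, the string that is read determines $Y$. Let $j^*$ be its length.

The likelihood ratio of this string under $P_U$ against $P_0$ lies in $[0,2]$. It equals $1$ unless every cell of $U$ has been read, since one unread bit makes the parity uniform. Under $P_0$, the length $j^*$ is a truncated geometric variable. Hence the sum of the distances is at most
$$\frac12\,\mathbb E\binom{j^*}{d}\le\frac12\sum_{j\ge d}2^{-j}\binom jd=1 .$$
This proves (13).

**Step 7: conclusion.** Suppose $f$ is $\epsilon_d$-optimal for $P_U$. By (12), $\mathrm{PR}_0(f)-\mathrm{PR}_U(f)\ge\epsilon_d$, so $\mathrm{TV}_U(f)\ge\epsilon_d/(2\|\ell\|)$. By (13), any one policy is therefore $\epsilon_d$-optimal for at most $K^{22}$ selections.

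Consider a learner that deploys $f_1,\dots,f_n$. Couple its runs under $P_U$ and $P_0$, with the same internal randomness, until the observations first differ. The runs differ with probability at most $\sum_{i\le n}\mathbb E_{P_0}\mathrm{TV}_U(f_i)$. By (13), this bound averages over $U$ to at most $n/K^d$.

The learner's success probability, averaged over $U$, is thus at most $(K^{22}+n)/K^d$. For large $d$ it follows that
$$N_L(d^{-21d})\ge N_L(\epsilon_d)\ge \tfrac12K^d=\tfrac12\,d^{d^2}.$$
Given $\epsilon$, take the largest $d$ with $d^{-21d}\ge\epsilon$. Then $d\asymp\log(1/\epsilon)/\log\log(1/\epsilon)$, and so $d^2\log d\asymp\log^2(1/\epsilon)/\log\log(1/\epsilon)$. ∎

### B.2 Proof of Theorem 4.2

For an $L$-sensitive population,
$$|\mathrm{PR}(f)-\mathrm{PR}(\tilde f)|\le\|g_f-g_{\tilde f}\|+L\|g_f'\|\,\|H_f'-H_{\tilde f}'\|.$$
So an $\epsilon/C$-net $\mathcal E$ from Lemma A.1 contains an $\epsilon/2$-optimal policy. Deploy each of its members $C\epsilon^{-2}\log(2|\mathcal E|)$ times, and output the one with the least empirical loss. Hoeffding's inequality and Lemma A.1 give both bounds. ∎

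### B.3 Proof of Theorem 4.3

**The populations.** We use the original score units and write $f_\theta=f^+_\theta$. Put $y_0=y_*-\varrho\sigma$ and $\theta_0=y_0+\sigma$. Then $H''_{f_{\theta_0}}(y_0)=M$.

The function $g=g_{f_{\theta_0}}=(y_*-y)H_{f_{\theta_0}}(y)$ is strictly log-concave for $y<y_*$. By the definition of $\varrho$, we have $g'(y_0)=0$. So we can choose $r\in(0,\sigma)$ and $c_0>0$ with $[y_0-r,y_0+r]\subset(0,y_*)$ and
$$wH_{f_{\theta_0}}''>\kappa+2c_0\ \text{ on }[y_0-r,y_0+r],\qquad g(y_0\pm r)\le g(y_0)-2c_0 .$$
Define
$$\Delta_R(f)=H_f(y_0+r)-H_f(y_0),\qquad \Delta_L(f)=H_f(y_0)-H_f(y_0-r).$$

For $\theta$ near $\theta_0$, the population $P_\theta$ has two parts.

- Mass $1-\alpha$ is immobile on $\{0,1\}$, with weights that make $f_{\theta_0}$ the Bayes rule. Let $\nu_0$ be the score density of these workers and $R^*$ their Bayes risk.
- Mass $\alpha/2$ is confined to each of $[y_0,y_0+r]$ (kind $R$) and $[y_0-r,y_0]$ (kind $L$). Let $z_j$ be the midpoint of the interval of kind $j$. On that interval the cost is $\frac\xi2(y-z_j)^2+s_jy$, where $s_j=w\Delta_j(f_\theta)/r$ and $\xi$ is uniform on $[\kappa,\kappa+c_0]$.

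Choose an $L^1(\nu_0)$-neighborhood $\mathcal U$ of $f_{\theta_0}$ in $\mathcal F_\uparrow$ on which $\|g_f-g\|\le c_0/4$ and $wH_f''>\kappa+c_0$ on $[y_0-r,y_0+r]$. For $f\in\mathcal U$, each mobile worker has a strictly convex objective and picks an endpoint. The employer prefers the outer endpoint $y_0\pm r$. Given the tie-breaking rule, both kinds pick it exactly when
$$\Delta_R(f)\ge\Delta_R(f_\theta)\quad\text{and}\quad\Delta_L(f)\le\Delta_L(f_\theta). \tag{14}$$

**Only $f_\theta$ satisfies (14).** Let $b=e^{-r^2/(2\sigma^2)}$, $q(x)=e^{r(x-y_0)/\sigma^2}$ and $q=q(\theta)$. Put $\beta=q(bq-1)/(q-b)$. This is positive, since $\theta-y_0>r/2$. Also $\beta<q^2$, since $q^2-2bq+1>0$.

The function $F(x)=\Delta_R(f_x)-\beta\Delta_L(f_x)$ vanishes at $\pm\infty$, and
$$F'(x)=-\frac{\phi(x\mid y_0)}{q(x)}\big(b\,q(x)^2-(1+\beta)q(x)+\beta b\big).$$
The quadratic has roots $\beta/q<q$. So $F$ falls, rises and falls again, and it has a unique positive global maximum at $\theta$.

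Up to null sets, a monotone policy is a constant plus an integral of thresholds against a measure of mass at most one. Hence $f_\theta$ is the unique maximizer of $\Delta_R-\beta\Delta_L$ over $\mathcal F_\uparrow$. It is therefore the only policy that satisfies (14).

**Only $f_\theta$ is nearly optimal.** Put $R^\circ=(1-\alpha)R^*+\frac\alpha2(g(y_0-r)+g(y_0+r))$. Under $P_\theta$:

- The risk of $f_\theta$ tends to $R^\circ$ as $\theta\to\theta_0$.
- Any other $f\in\mathcal U$ sends at least one kind to $y_0$. Its risk is at least $R^\circ+\frac34\alpha c_0$.
- Any $f\notin\mathcal U$ has excess risk at least a constant $c_1>0$ on the immobile workers, because their posterior mean profit vanishes only at $\theta_0$. Its risk is at least $R^\circ+(1-\alpha)c_1-2\alpha$. We fix $\alpha$ small enough that this exceeds $R^\circ+\alpha c_0$.

Let $\epsilon_0=\alpha c_0/2$. For all $\theta$ in some open interval, $f_\theta$ is then the only $\epsilon_0$-optimal policy for $P_\theta$, up to null sets.

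**No learner finds $\theta$ exactly.** Fix any policy $f$. If a worker of kind $j$ chooses an interior point $Y\ne z_j$, her first-order condition gives
$$\xi=\frac{wH_f'(Y)-s_j}{Y-z_j}.$$
The right side is locally Lipschitz in $Y$ away from $z_j$, so it maps null sets to null sets. Since $\xi$ has a density, the law of $Y$ is dominated by Lebesgue measure plus atoms at $0$, $1$, $y_0$, $y_0\pm r/2$ and $y_0\pm r$. This dominating measure depends on neither $f$ nor $\theta$.

By induction on the rounds, for any $n$-round learner the joint laws of its internal randomness and its observations under all $P_\theta$ are dominated by one probability measure. The events "the output equals $f_\theta$ almost everywhere" are disjoint for distinct $\theta$. All but countably many of them are null for that measure. So for some $\theta$ in the interval, the learner succeeds under $P_\theta$ with probability zero. ∎
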